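# Chains of Pseudomonotone Mappings and Approximate Solutions of Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

Konnov and Yao obtained generalized vector equilibria with the help of one auxiliary mapping that is pseudomonotone relative to the given one. We study chains of $k$ such mappings on bounded convex subsets of a Hilbert space, for fixed ordering cones and under two convexity conditions. A chain of length $k$ gives every Lipschitz problem an $O(k^{-1/2})$-solution, with no compactness or weak closedness assumption. No finite length forces arbitrarily good approximate solutions: for every $k$, some Lipschitz vector variational inequality on the unit ball of $\ell_2$ starts a chain of length $k$ and has no $\varepsilon$-solution for small $\varepsilon$. The chain conditions therefore form a strict infinite hierarchy.

*Key Words:* generalized vector equilibrium problem; $F_{(C,D)}$-pseudomonotone mapping; approximate solutions; multivalued mappings; Hilbert space.

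## 1. INTRODUCTION

Suppose that $K$ is a closed bounded convex set in a Hilbert space and that $f\colon K\times K\to\mathbb R$ vanishes on the diagonal and is convex and lower semicontinuous in its second argument. The equilibrium problem [2] asks for $\bar x\in K$ with $f(\bar x,y)\ge0$ for all $y\in K$. The classical existence proof intersects the sets $\{x\mid f(y,x)\le0\}$. They are convex, hence weakly compact. Monotonicity is used only to obtain the finite intersection property from Fan's lemma [3], and proper quasimonotonicity is enough for that [4, 5].

Now let $F$ map $K\times K$ to the nonempty subsets of a space ordered by a solid cone $C$. The generalized vector equilibrium problem (GVEP) asks for

$$\bar x\in K\quad\text{with}\quad F(\bar x,y)\not\subseteq-\operatorname{int}C\qquad\forall y\in K.$$

Following Oettli and Schläger [6], Konnov and Yao [1] obtained the finite intersection property from an auxiliary mapping $G$ that is pseudomonotone relative to $F$. The sets to be intersected are now

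$$\{x\in K\mid F(y,x)\not\subseteq\operatorname{int}C\}.\tag{1}$$

They need not be convex, so their weak closedness becomes a separate hypothesis. For vector variational inequalities it is usually secured by complete continuity; see [7]. Later treatments, such as [8–10], keep assumptions of this type. Under such an assumption, one auxiliary mapping [1, Theorem 3.1] gives the same existence conclusion as a pseudomonotone pair [1, Theorem 3.3].

We ask what the monotonicity hypothesis yields when weak closedness is removed. The answer depends on how many times the hypothesis can be repeated. We consider chains $F=F_0,F_1,\dots,F_k$ in which each member is pseudomonotone relative to its predecessor. The cones are fixed, and each member satisfies the convexity conditions of Definition 2.1. One auxiliary mapping is a chain of length 1, and a pseudomonotone pair gives chains of every length.

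If $K$ lies in a ball of radius $R$ and $F$ is $L$-Lipschitz in its first argument, a chain of length $k$ yields an $\varepsilon$-solution for every $\varepsilon>2LR/\sqrt{k+1}$ (Section 3). The proof uses a bisection in place of Fan's lemma. For every $k$, on the other hand, there are Lipschitz problems with a chain of length $k$ whose error is bounded away from zero (Section 4). Thus arbitrarily long chains guarantee approximate solvability, and no fixed length does. We know of no earlier result of either kind for such chains.

## 2. PRELIMINARIES

Throughout, $X$ is a real Hilbert space, $K\subseteq X$ is nonempty, bounded and convex, and $Y$ is a topological vector space. We write $\Pi(Y)$ for the family of nonempty subsets of $Y$. Ordering cones are closed, convex, solid and different from $Y$, and they do not depend on $x$.

**DEFINITION 2.1.** A mapping $F\colon K\times K\to\Pi(Y)$ is *admissible* for the cone $C$ if the following conditions hold.

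(i) For each $x\in K$, the set $\{y\in K\mid F(x,y)\subseteq-\operatorname{int}C\}$ is convex and does not contain $x$.

(ii) If $x$ lies strictly between $y,z\in K$ and $F(x,y)\subseteq-\operatorname{int}C$, then $F(x,z)\subseteq\operatorname{int}C$.

*Remark* 2.1. A single-valued $F$ is admissible if $F(x,x)=0$ and $F(x,\cdot)$ is $C$-convex. So is every mapping $F(x,y)=\{t(y-x)\mid t\in T(x)\}$, where $T(x)$ is a nonempty set of linear operators. The convexity in (i) is the assumption of [1, Remark 3.1(i)]. Condition (ii) is the consequence of explicit $\delta(C_x)$-quasiconvexity that is used in the proof of [1, Lemma 2.1].

**DEFINITION 2.2.** (i) (see [1]) $G$ is $F_{(C,D)}$-*pseudomonotone* if, for all $x,y\in K$,

$$F(y,x)\subseteq\operatorname{int}C\quad\Longrightarrow\quad G(x,y)\subseteq-\operatorname{int}D.$$

If this holds with $G=F$ and $D=C$, then $F$ is $C$-*pseudomonotone*. If it holds both as written and with $(F,C)$ and $(G,D)$ interchanged, then $F,G$ form a $(C,D)$-*pseudomonotone pair*.

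(ii) A *chain of length* $k$ is a sequence $F_0,\dots,F_k$ of mappings, admissible for cones $C_0,\dots,C_k$, such that $F_{j+1}$ is $(F_j)_{(C_j,C_{j+1})}$-pseudomonotone for all $j<k$.

(iii) The *depth* of an admissible mapping is the supremum of the lengths of the chains that start with it and its cone.

An admissible $C$-pseudomonotone mapping has infinite depth. So does each member of an admissible pseudomonotone pair, as the chain $F,G,F,G,\dots$ shows. If $F$ has depth at least 1, then Definition 2.1(i), applied to $F_1$, shows that the sets (1) define a KKM-map. This is the vector form of proper quasimonotonicity.

**DEFINITION 2.3.** Fix $e\in\operatorname{int}C$.

(i) A nonempty set $B\subseteq K$ is an *equilibrium set* of $F$ if for each $y\in K$ there is $x\in B$ with $F(x,y)\not\subseteq-\operatorname{int}C$.

(ii) A point $\bar x\in K$ is an $\varepsilon$-*solution* if $F(\bar x,y)+\varepsilon e\not\subseteq-\operatorname{int}C$ for all $y\in K$.

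(iii) $F$ is $L$-*Lipschitz* if $F(x',y)\subseteq F(x,y)+L\|x-x'\|e-C$ for all $x,x',y\in K$.

Solutions of GVEP correspond to one-point equilibrium sets. Small equilibrium sets play a role like that of Goldstein's approximate stationary points [11]. When $Y$ is normed, (iii) holds for some $L$ if $F(\cdot,y)$ is Lipschitz in the Hausdorff distance, uniformly in $y$.

**LEMMA 2.1.** *If $F$ is $L$-Lipschitz, each point of an equilibrium set of diameter at most $\delta$ is an $L\delta$-solution.*

*Proof.* Let $\bar x$ belong to such a set $B$. If $F(\bar x,y)+L\delta e\subseteq-\operatorname{int}C$, then Definition 2.3(iii) gives $F(x,y)\subseteq-\operatorname{int}C$ for all $x\in B$, which is impossible. ∎

Given a chain, a point $x\in K$ and a nonempty set $B\subseteq K$, put

$$P_j(x)=\{y\in K\mid F_j(x,x+\theta(y-x))\subseteq-\operatorname{int}C_j\text{ for some }\theta\in(0,1]\},$$

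$$P_j[B]=\bigcap_{x\in B}P_j(x).$$

If $P_0[B]=\emptyset$, then $B$ is an equilibrium set of $F_0$.

**LEMMA 2.2.** (i) *$P_j(x)$ is convex and $x\notin P_j(x)$.*

(ii) *Let $j<k$, $x,y\in K$ and $\lambda\in(0,1]$. If $y\in P_j((1-\lambda)x+\lambda y)$, then $y\in P_{j+1}(x)$.*

*Proof.* (i) Let $y_1,y_2\in P_j(x)$, with parameters $\theta_1,\theta_2$, and let $y=\alpha y_1+(1-\alpha)y_2$ with $\alpha\in[0,1]$. Define $\theta\in(0,1]$ by $1/\theta=\alpha/\theta_1+(1-\alpha)/\theta_2$. Then $x+\theta(y-x)$ is a convex combination of the points $x+\theta_i(y_i-x)$. Both assertions now follow from Definition 2.1(i).

(ii) Put $z=(1-\lambda)x+\lambda y$. By (i), $z\ne y$. There is $y'\in(z,y]$ with $F_j(z,y')\subseteq-\operatorname{int}C_j$, and $z$ lies strictly between $x$ and $y'$. Definition 2.1(ii) gives $F_j(z,x)\subseteq\operatorname{int}C_j$. Hence $F_{j+1}(x,z)\subseteq-\operatorname{int}C_{j+1}$, so $y\in P_{j+1}(x)$ with $\theta=\lambda$. ∎

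In particular, for nonempty $B,S\subseteq K$ and $\lambda\in(0,1]$,

$$S\cap P_j[(1-\lambda)B+\lambda S]\subseteq P_{j+1}[B].\tag{2}$$

The next lemma takes the place of Fan's lemma. It uses one link of the chain to exclude a whole slice of a convex set.

**LEMMA 2.3.** *Let $j<k$, let $\Omega\subseteq K$ be convex, and let $W=\{y\in\Omega\mid\langle u,y\rangle\ge a\}$, where $u\in X$ and $a\in\mathbb R$. Suppose that $B\subseteq K$ is nonempty and that $\langle u,y\rangle>a$ for all $y\in P_{j+1}[B]$. Then for each $\tau>0$ there is a nonempty set $B'\subseteq K$ such that*

$$P_j[B']\cap\Omega=\emptyset,\qquad \operatorname{diam}B'\le\max\{\operatorname{diam}B,\operatorname{diam}W\}+\tau.$$

*Here $\operatorname{diam}\emptyset=0$.*

*Proof.* Write $H^+=\{y\mid\langle u,y\rangle>a\}$ and $H^-=\{y\mid\langle u,y\rangle<a\}$. Choose a positive integer $N$ with $2\operatorname{diam}K/N\le\tau$, and put

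$$A_0=\Bigl(1-\frac1N\Bigr)B+\frac1NK,\qquad Z_0=P_j[A_0]\cap\Omega.$$

By (2) with $S=K$, we have $Z_0\subseteq H^+$. If $W=\emptyset$, then $Z_0=\emptyset$ and we take $B'=A_0$.

Otherwise put

$$A_l=\Bigl(1-\frac lN\Bigr)B+\frac lNW,\qquad Z_l=P_j[A_l]\cap\Omega\qquad(l=1,\dots,N).$$

By (2) with $S=W$, we have $Z_l\cap W\subseteq H^+$. Hence $Z_l$ contains no point with $\langle u,y\rangle=a$. Being convex, it lies in $H^+$ or in $H^-$. Moreover $Z_N\subseteq H^-$, because $A_N=W$ and $y\notin P_j(y)$.

Let $l\ge1$ be the first index with $Z_l\subseteq H^-$. Then $Z_{l-1}\subseteq H^+$, and $B'=A_{l-1}\cup A_l$ satisfies

$$P_j[B']\cap\Omega=Z_{l-1}\cap Z_l=\emptyset.$$

Finally, $\operatorname{diam}A_l\le\max\{\operatorname{diam}B,\operatorname{diam}W\}$, and every point of $A_{l-1}$ is within $\operatorname{diam}K/N$ of a point of $A_l$. ∎

## 3. EXISTENCE RESULTS FOR GVEP

Our first main result makes no continuity assumption on any member of the chain.

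**THEOREM 3.1.** *Let $K$ be a nonempty convex subset of a closed ball of radius $R>0$ in a Hilbert space. Let $F_0,\dots,F_k$ be a chain on $K$. Then for every*

$$\delta>\frac{2R}{\sqrt{k+1}}$$

*the mapping $F_0$ has an equilibrium set of diameter less than $\delta$.*

*Proof.* We may assume that $X\neq\{0\}$ and that the ball is centered at $0$. Put

$$r_i=R\sqrt{\frac{i+1}{k+1}},\qquad\Omega_i=\{y\in K\mid\|y\|\le r_i\}\qquad(i=0,\dots,k).$$

We construct nonempty sets $B_i\subseteq K$ with

$$\operatorname{diam}B_i<\delta,\qquad P_{k-i}[B_i]\cap\Omega_i=\emptyset.\tag{3}$$

(i) *The first set.* Take $B_0=\Omega_0$ if this set is nonempty, and any one-point subset of $K$ otherwise. Then (3) holds, since $2r_0<\delta$ and $y\notin P_k(y)$.

(ii) *A small slice.* Suppose that (3) holds for some $i<k$. The convex set $P_{k-i}[B_i]$ misses the ball of radius $r_i$ about $0$. By separation, there is a unit vector $u$ with $\langle u,y\rangle\ge r_i$ on this set. Since $r_{i+1}^2-r_i^2=R^2/(k+1)$, we can choose $a\in(0,r_i)$ with $2(r_{i+1}^2-a^2)^{1/2}<\delta$. Each point $y$ of $W=\{y\in\Omega_{i+1}\mid\langle u,y\rangle\ge a\}$ satisfies

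$$\|y-au\|^2=\|y\|^2-2a\langle u,y\rangle+a^2\le r_{i+1}^2-a^2.$$

Thus $\operatorname{diam}W<\delta$.

(iii) *The next set.* Apply Lemma 2.3 with $j=k-i-1$, $B=B_i$, $\Omega=\Omega_{i+1}$ and a sufficiently small $\tau$. It gives a set $B_{i+1}$ satisfying (3) for the index $i+1$.

Since $\Omega_k=K$, we end with $P_0[B_k]=\emptyset$. ∎

Lemma 2.1 turns this into a statement about single points.

**COROLLARY 3.1.** *In Theorem 3.1, let $F_0$ be $L$-Lipschitz. Then its GVEP has an $\varepsilon$-solution for every $\varepsilon>2LR/\sqrt{k+1}$. In particular, an admissible Lipschitz mapping of infinite depth has an $\varepsilon$-solution for every $\varepsilon>0$.*

In finite dimensions the proof can be carried out with few evaluations. Let $F$ be admissible and $C$-pseudomonotone, and write $P=P_j$ for the chain $F,F,\dots$. If $y\notin P(x)$, a *cut at* $(x,y)$ is an affine function $g$ with $g(y)\ge0$ and $g<0$ on $P(x)$. We call $x$ its *base point*.

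For the variational inequalities of Remark 2.1, a cut is $g(w)=\xi(t(w-x))$. Here $t\in T(x)$ satisfies $t(y-x)\notin-\operatorname{int}C$, and $\xi$ is a linear functional that is negative on $-\operatorname{int}C$ and nonnegative at $t(y-x)$.

**THEOREM 3.2.** *Let $K\subset\mathbb R^n$ be compact and convex, with diameter $R$, and let $0<\delta\le R$. Let $F$ be admissible and $C$-pseudomonotone, and suppose that a cut is available whenever $y\notin P(x)$. Then*

$$O\bigl(n(R/\delta)^2\log^2(2R/\delta)\bigr)$$

*cuts suffice to construct a finite set $B\subseteq K$ with $\operatorname{diam}B\le\delta$ and the following property. For each $y\in K$ there are $x\in B$ and $y'\in K$ with $\|y-y'\|\le\delta$ and $F(x,y')\not\subseteq-\operatorname{int}C$. The implied constant is absolute, and only cuts are counted.*

*Proof.* Assume that $0\in K$. Put

$$k=\lfloor(8R/\delta)^2\rfloor+1,\qquad N=\lceil4Rk/\delta\rceil,\qquad\sigma_i=1-(1-1/N)^i,$$

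so that $\sigma_iR\le\delta/4$ for $0\le i\le k$. Let $\Omega_i=\{y\in K\mid\|y\|^2\le iR^2/k\}$. For a finite family $\mathcal G$ of cuts, define

$$Q_i(\mathcal G)=\{y\in K\mid g((1-\sigma_i)y+\sigma_iz)<0\ \text{ for all }g\in\mathcal G,\ z\in K\}.$$

This set is convex, and

$$y\in Q_{i+1}(\mathcal G)\quad\Longrightarrow\quad(1-1/N)y+K/N\subseteq Q_i(\mathcal G).\tag{4}$$

In particular $Q_{i+1}(\mathcal G)\subseteq Q_i(\mathcal G)$. For $i=1,\dots,k$ we construct families $\mathcal G_i$, with sets $B_i$ of base points, such that $Q_i(\mathcal G_i)\cap\Omega_i=\emptyset$.

(i) *Excluding a convex set.* Let $S\subseteq K$ be nonempty, compact and convex, and let $\lambda\in(0,1]$. If $\lambda<1$, assume that $S\cap Q_i(\mathcal G_i)=\emptyset$. Consider a point $y\in S$.

If $\lambda<1$, choose $z\in K$ and $g\in\mathcal G_i$, with base point $x$, such that $g(y')\ge0$ for $y'=(1-\sigma_i)y+\sigma_iz$. Then $y'\notin P(x)$. By Lemma 2.2(ii), $y'\notin P(x')$ for $x'=(1-\lambda)x+\lambda y'$. If $\lambda=1$, take $z=y'=x'=y$.

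In both cases a cut $g'$ at $(x',y')$ gives an affine inequality $g'((1-\sigma_i)w+\sigma_iz)<0$ that fails at $w=y$. Repeat this, each time taking for $y$ the centroid of the part of $S$ that satisfies all inequalities found so far.

By Grünbaum's theorem [12], a closed half-space containing the centroid of a convex body contains at least $1/3$ of its volume. After $O(n\log N)$ cuts, the remaining part therefore has less than $N^{-n}$ of the volume of $S$, measured in the affine hull of $S$. By (4), the family $\mathcal H$ of new cuts satisfies $Q_{i+1}(\mathcal H)\cap S=\emptyset$.

Taking $i=0$, $S=\Omega_1$ and $\lambda=1$, we obtain $\mathcal G_1$, with $\operatorname{diam}B_1<\delta/4$.

(ii) *Bisection.* Let $\mathcal G_i$ be given, with $1\le i<k$. As in Theorem 3.1, choose $u$ and $a>0$ such that $\langle u,y\rangle>a$ on $Q_i(\mathcal G_i)$ and the slice $W=\{y\in\Omega_{i+1}\mid\langle u,y\rangle\ge a\}$ has diameter less than $\delta/4$. If $W=\emptyset$, put $\mathcal G_{i+1}=\mathcal G_i$.

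Otherwise let $\mathcal H_0=\mathcal G_i$. For $0<l<N$, let $\mathcal H_l$ be produced by (i) with $S=\{y\in\Omega_{i+1}\mid\langle u,y\rangle=a\}$ and $\lambda=l/N$. Let $\mathcal H_N$ be produced with $S=W$ and $\lambda=1$. Each convex set $Q_{i+1}(\mathcal H_l)\cap\Omega_{i+1}$ lies strictly on one side of the hyperplane $\langle u,y\rangle=a$. It lies on the upper side for $l=0$ and on the lower side for $l=N$. Bisection finds consecutive indices with opposite sides while constructing only $O(\log N)$ of the families. Let $\mathcal G_{i+1}$ be the union of these two families.

(iii) *The estimates.* The base points of $\mathcal H_l$ lie in $(1-l/N)B_i+(l/N)W'$, where $W'=(1-\sigma_i)W+\sigma_iK$ has diameter at most $\delta/2$. Hence

$$\operatorname{diam}B_{i+1}\le\max\{\operatorname{diam}B_i,\delta/2\}+2R/N,$$

and so $\operatorname{diam}B_k\le\delta$. Since $Q_k(\mathcal G_k)=\emptyset$, the set $B=B_k$ has the required property. The number of cuts is $O(kn\log^2N)$. ∎

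*Remark* 3.1. (i) Exhausting a ball by small slices is familiar from the theory of the dentability index; see [13]. The new ingredient here is Lemma 2.3, which handles each slice with a single link of the chain.

(ii) For scalar single-valued Lipschitz variational inequalities whose dual problem is solvable, Anagnostides, Farina, Sandholm and Zhang [14] obtain a running time polynomial in $n$ and $\log(1/\varepsilon)$. Their method relies on convexity of the dual solution set. Theorem 3.2 has a worse dependence on the accuracy, but it needs neither that convexity nor continuity, and it is independent of the number of criteria.

## 4. NONEXISTENCE RESULTS FOR GVEP

We now show that the error in Corollary 3.1 cannot be removed for any $k$. Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, and let

$$U=\{x\in\ell_2\mid\|x\|\le1,\ x_n\ge0\text{ for all }n\}.$$

**LEMMA 4.1.** *For each positive integer $m$ there is a mapping $\psi_m\colon\ell_2\to U$ such that, for all $x,x'\in\ell_2$,*

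$$\|\psi_m(x)\|=1,\qquad\|\psi_m(x)-\psi_m(x')\|\le m\|x-x'\|,\qquad\langle\psi_m(x),x\rangle\le\frac4m+\operatorname{dist}(x,U).$$

*Proof.* It suffices to define $\psi_m$ on $U$ and compose it with the metric projection onto $U$. For $x\in U$ we have $1\le\|x+e_0\|\le2$. Put

$$M=m^2,\qquad u=\frac{x+e_0}{\|x+e_0\|},\qquad s_{-1}=0,\qquad s_n=u_0^2+\dots+u_n^2,$$

and

$$\psi_m(x)=\sum_{n\ge0}\bigl(s_n^M-s_{n-1}^M\bigr)^{1/2}e_{n+1}.$$

This is a unit vector in $U$, because $s_n\to1$.

The coefficient of $e_{n+1}$ is the Euclidean norm of the array $(u_{i_1}\cdots u_{i_M})$ taken over all multi-indices with $\max\{i_1,\dots,i_M\}=n$. Let $u'$ correspond to $x'\in U$. The Cauchy–Schwarz and Bernoulli inequalities give

$$\langle\psi_m(x),\psi_m(x')\rangle\ge\langle u,u'\rangle^M\ge1-M(1-\langle u,u'\rangle).$$

Thus $\|\psi_m(x)-\psi_m(x')\|\le m\|u-u'\|$. Also $\|u-u'\|\le\|x-x'\|$, since $u$ is the metric projection of $x+e_0$ onto the unit ball.

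Finally, $s_n^M-s_{n-1}^M\le2s_n^{M/2}\bigl(s_n^{M/2}-s_{n-1}^{M/2}\bigr)$ and $u_{n+1}^2=s_{n+1}-s_n$. The Cauchy–Schwarz inequality therefore gives

$$\langle\psi_m(x),u\rangle^2\le2\sum_{n\ge0}(s_{n+1}-s_n)s_n^{M/2}\cdot\sum_{n\ge0}\bigl(s_n^{M/2}-s_{n-1}^{M/2}\bigr)\le2\int_0^1t^{M/2}\,dt\le\frac4M.$$

Hence $\langle\psi_m(x),x\rangle=\langle\psi_m(x),x+e_0\rangle\le4/m$. ∎

The second main result uses $k+1$ of these mappings at different scales. At each link of the chain, the finest remaining scale forces $x$ and $y$ to be so close that the coarser mappings hardly change between them.

**THEOREM 4.1.** *Let $k\ge1$, $Y=\mathbb R$, $C_0=\dots=C_k=\mathbb R_+$ and $e=1$. There are a weakly compact convex set $E$, contained in a ball of radius $\sqrt{k+1}$ in a separable Hilbert space, and a chain*

$$F_j(x,y)=\{\langle t,y-x\rangle\mid t\in T_j(x)\}\qquad(j=0,\dots,k)$$

*on $E$ with the following properties.*

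(a) *Each $T_j$ has nonempty closed bounded convex values and is Lipschitz in the Hausdorff distance.*

(b) *$F_0$ is $L$-Lipschitz with $L=2\cdot97^{k+1}$.*

(c) *The GVEP for $F_0$ has no $\frac15$-solution.*

*Proof.* (i) *The construction.* Let $X$ be the Hilbert sum of $k+1$ copies of $\ell_2$. Write its elements as $x=(x^0,\dots,x^k)$, and put $|x|=\max_i\|x^i\|$. Let $E=U^{k+1}$ and

$$m_i=97^{k+1-i},\qquad\Psi^i(x)=\psi_{m_i}(x^i),\qquad\Psi(x)=(\Psi^0(x),\dots,\Psi^k(x))\in E.$$

For $0\le j\le i\le k$, put $a_{ij}=\frac12-\frac14\,97^{j-i}$. Then $\frac14\le a_{ij}<\frac12$, $a_{jj}=\frac14$, and

$$a_{ij}-a_{i,j+1}=24\,m_i/m_j\qquad(i>j).\tag{5}$$

Define

$$h_j(x,v)=\max_{j\le i\le k}\bigl(a_{ij}|v|-\langle\Psi^i(x),v^i\rangle\bigr).$$

The function $h_j(x,\cdot)$ is sublinear and $\frac32$-Lipschitz. It is therefore the support function of a nonempty closed bounded convex set $T_j(x)$. By Lemma 4.1,

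$$|h_j(x,v)-h_j(x',v)|\le m_j\|x-x'\|\,|v|,\tag{6}$$

which proves (a). The mapping $F_j$ is admissible by Remark 2.1, and its values are the intervals

$$F_j(x,y)=[-h_j(x,x-y),\ h_j(x,y-x)].\tag{7}$$

Since $|y-x|\le\sqrt2$ on $E$, the function $x\mapsto h_0(x,y-x)$ has Lipschitz constant at most $\sqrt2\,m_0+\frac32\le2m_0$ there. This proves (b).

For use in the next theorem, we carry out the remaining steps on the larger set

$$E_\eta=\{x\in X\mid\operatorname{dist}(x,E)\le\eta\},\qquad\eta=1/m_0.$$

(ii) *The chain property.* By (7), it is enough to prove, for $j<k$ and $x,y\in E_\eta$, that

$$h_j(y,y-x)<0\quad\Longrightarrow\quad h_{j+1}(x,y-x)<0.\tag{8}$$

Put $v=y-x$ and assume $h_j(y,v)<0$. Inner products of elements of $U$ are nonnegative, so $\langle\Psi^j(y),x^j\rangle\ge-\eta$. The term $i=j$ of $h_j$ and Lemma 4.1 give

$$\frac{|v|}4<\langle\Psi^j(y),y^j-x^j\rangle\le\frac4{m_j}+2\eta\le\frac6{m_j}.$$

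Thus $|v|<24/m_j$, and $\|\Psi^i(x)-\Psi^i(y)\|\le24m_i/m_j$ for every $i$. For $i>j$, equation (5) now yields

$$\langle\Psi^i(x),v^i\rangle\ge\langle\Psi^i(y),v^i\rangle-\frac{24m_i}{m_j}|v|>a_{i,j+1}|v|.$$

This is the conclusion of (8).

(iii) *The gap.* Let $x\in E_\eta$ and $v=\Psi(x)-x$. Then $|v|\le\sqrt2+\eta$ and $\langle\Psi^i(x),v^i\rangle\ge1-4/m_i-\eta$. Hence

$$h_0(x,\Psi(x)-x)\le\frac12\Bigl(\sqrt2+\frac1{97}\Bigr)-1+\frac5{97}<-\frac15.\tag{9}$$

By (7), this proves (c). ∎

The set $E$ has empty interior and $F_0$ is multivalued. Neither feature is needed for the conclusion.

**THEOREM 4.2.** *Let $K\subset\ell_2$ be bounded and convex with nonempty interior, and let $k\ge1$. Let $Y=\mathbb R\times\ell_2$, $C=\{(a,v)\mid a\ge\|v\|\}$ and $e=(1,0)$. There is a Lipschitz mapping $T$ from $K$ to the bounded linear operators $\ell_2\to Y$ such that $F(x,y)=T(x)(y-x)$ has depth at least $k$ and has no $\varepsilon$-solution for some $\varepsilon>0$.*

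*Proof.* We keep the notation of Theorem 4.1 and identify $\ell_2$ with $X$. After a translation and a dilation, we may assume that $E\subseteq K$.

(i) *Extension of the chain.* Let $d=\operatorname{dist}(\cdot,E)$. For $x\notin E$, let $\nu(x)$ be the gradient of this convex function, which is a unit vector. Put

$$\tilde h_j(x,v)=\begin{cases}h_j(x,v),&x\in E_\eta,\\ \langle\nu(x),v\rangle,&x\notin E_\eta.\end{cases}$$

We claim that (8) holds for $\tilde h_j$ and $\tilde h_{j+1}$ on all of $K$. Assume $\tilde h_j(y,y-x)<0$. The case $x,y\in E_\eta$ has been treated. In every other case,

$$d(x)>\max\{d(y),\eta\}.$$

This is clear if $y\in E_\eta$ and $x\notin E_\eta$. If $y\notin E_\eta$, it follows from $d(x)\ge d(y)-\langle\nu(y),y-x\rangle$. Consequently

$$\tilde h_{j+1}(x,y-x)=\langle\nu(x),y-x\rangle\le d(y)-d(x)<0,$$

as claimed. For $j=1,\dots,k$, let $\tilde F_j(x,y)$ be the interval (7), formed with $\tilde h_j$, multiplied by $e$. These mappings form a chain for the cone $C$.

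(ii) *A Lipschitz first member.* For all $x\in K$,

$$\tilde h_0(x,\Psi(x)-x)<-\eta.\tag{10}$$

On $E_\eta$ this follows from (9). Elsewhere it follows from $\langle\nu(x),\Psi(x)-x\rangle\le-d(x)$. The function $\tilde h_0(x,\cdot)$ is sublinear and $2$-Lipschitz, so $\|\Psi(x)-x\|\ge\eta/2$. Therefore

$$p(x)=\frac{\Psi(x)-x}{\|\Psi(x)-x\|}$$

is Lipschitz on $K$. By (10), $\tilde h_0(x,p(x))<-\eta/\operatorname{diam}K$. Choose $\theta\in(0,1)$ with $2\sqrt{2\theta}\le\eta/\operatorname{diam}K$, and define

$$T(x)v=\bigl(-\langle p(x),v\rangle,\ (1-\theta)v\bigr).$$

Suppose that $F(y,x)\in\operatorname{int}C$, and put $v=y-x$. Then $\langle p(y),v\rangle>(1-\theta)\|v\|$, so $v/\|v\|$ is within $\sqrt{2\theta}$ of $p(y)$. It follows that $\tilde h_0(y,v)<0$. By (i), $\tilde h_1(x,v)<0$. Hence $F,\tilde F_1,\dots,\tilde F_k$ is a chain.

(iii) *The gap.* For $v=\Psi(x)-x$ and $0<\varepsilon<\theta\eta/2$,

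$$F(x,\Psi(x))+\varepsilon e=\bigl(\varepsilon-\|v\|,\ (1-\theta)v\bigr)\in-\operatorname{int}C.$$

So no $x\in K$ is an $\varepsilon$-solution. ∎

To compare the two sections, consider a chain of length $k$ on a convex subset of a Hilbert unit ball, and take the infimum of the diameters of the equilibrium sets of $F_0$. Let $\rho(k)$ be the supremum of this quantity over all such chains.

**COROLLARY 4.1.** (i) *For every $k\ge1$,*

$$\frac{97^{-k-1}}{10\sqrt{k+1}}\le\rho(k)\le\frac2{\sqrt{k+1}}.$$

(ii) *On the unit ball of $\ell_2$, every positive integer is the depth of some admissible mapping.*

*Proof.* (i) The upper bound is Theorem 3.1. By Lemma 2.1, the mapping $F_0$ of Theorem 4.1 has no equilibrium set of diameter at most $1/(5L)$. Rescaling $E$ gives the lower bound.

(ii) The mapping $F$ of Theorem 4.2 has depth $q\ge k$, and $q$ is finite by Corollary 3.1. Take a chain $F=F_0,\dots,F_q$. Its member $F_{q-k}$ has depth exactly $k$, since a longer chain starting there would lengthen the chain starting at $F$. ∎

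The two bounds in (i) do not match. We have not determined whether $\rho(k)$ decays polynomially or faster.

*Remark* 4.1. (i) Compactness and openness in [1, Theorem 3.1] cannot be taken in the weak and the norm topology, respectively. Let $k=1$ in Theorem 4.1. Let $F(x,y)$ be the point of the interval $F_0(x,y)$ nearest to zero, and let $G(x,y)=-\langle\Psi^1(x),y^1-x^1\rangle$. Then $F$ is norm continuous, and $F(x,\cdot)$ vanishes at $x$ and is affine on each line through $x$. Hence $F$ is explicitly $\delta(C_x)$-quasiconvex. The mapping $G$ is affine in $y$, and it is $F_{(C,D)}$-pseudomonotone for $C=D=\mathbb R_+$ by (8). All hypotheses of that theorem thus hold in the norm topology, except that $E$ is only weakly compact. Yet there is no $\frac15$-solution.

(ii) Theorem 3.1 of the present paper does not extend to moving cones as they are treated in [1]. On $K=U$, take $F(x,y)=y-x$ and $C(x)=\{v\mid-\langle\psi_{97}(x),v\rangle\ge\|v\|/2\}$. Since $F(y,x)=-F(x,y)$, this mapping is $C_x$-pseudomonotone. The estimates used for (6) and (9) give $F(x',\psi_{97}(x))\in-\operatorname{int}C(x')$ for all $x'\in U$ within a fixed distance of $x$. So there are no arbitrarily small equilibrium sets.

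*Remark* 4.2. The shift in Lemma 4.1 goes back to Kakutani's fixed point free mapping [15]. Lipschitz mappings without approximate fixed points are known from the work of Benyamini and Sternfeld [16] and of Lin and Sternfeld [17]. They yield variational inequalities without approximate solutions, but those results assert no monotonicity. The problems in Theorems 4.1 and 4.2 are properly quasimonotone and have arbitrarily large finite depth. By Corollary 3.1, no Lipschitz problem of infinite depth can behave in this way.
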